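# Hiding the Total Trust Score: The Size of the Trusted Setup in Discriminator-Based Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LoByITFL scheme of Xia, Hofmeister, Egger and Bitar reveals a trust-weighted average of model updates and hides the total weight. It relies on randomness that a trusted third party distributes before training. We bound how small this setup can be. Consider $n$ users with $t$ colluders, $b$ Byzantine users and $e$ dropouts, and suppose that $m=n-b-e-t$ lies between $1$ and $t$. Over a prime field, every perfect scheme for $T$ iterations in dimension $d$ stores at least $(2-1/k)Td/m$ symbols per user on average, where $k=1+\lfloor t/m\rfloor$. Communication is unrestricted. The constant is exact for $t=n-1$. When faulty users only fall silent, about $2Td/m$ symbols suffice, and none are needed if the total weight may be revealed. A bound linear in $Td/m$ persists for quantized unit vectors and constant statistical error, provided the discriminator can assign the score zero. For $m=1$, we match its order with a Byzantine-resilient scheme whose setup is smaller than that of LoByITFL by a factor of order $n$.

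## I. Introduction

In federated learning [2], a federator trains a model by repeatedly combining updates computed by users. Private aggregation [3] lets it see only the combined update. Robust aggregation limits the influence of Byzantine users. In FLTrust [4], a discriminator function turns the cosine between each update and a reference update into a trust score. The weighted sum $\mathbf\Sigma_2$ of the updates is then divided by the total score $\Sigma_1$.

Xia et al. [1] compute this quotient with information-theoretic privacy. Their scheme LoByITFL withstands a colluding majority with the help of a trusted third party (TTP), which distributes Beaver triples [5] and then leaves. The TTP acts only once, but in the unpartitioned scheme each user stores $\Theta(nd)$ field symbols for every future iteration [1, Table II].

One might expect far less to suffice. Users can compute their own scores, and sums can be computed privately without a TTP [6]. Apart from checking the users' behavior, the TTP therefore serves only to hide the scalar $\Sigma_1$. This suggests a setup of a few symbols per iteration, whatever the size of the model. We prove that no such setup exists.

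The earlier lower bounds known to us do not decide this question. The key-rate bounds for secure summation [7] concern keys that users with private channels can generate themselves. The arguments of [8], [9] show that some setup is needed for certain functions, without bounding its size. Other works bound communication [10] or total randomness [11]. Closest to our question are the bounds of Beimel and Malkin [12] on calls to a secure AND, of Prabhakaran and Prabhakaran [13] on secure sampling, and of Winkler and Wullschleger [14] on two-party setups. The bounds in [14, Theorems 1 and 2] assume one-sided output and are at most the amount of information that the output can leave hidden. In our setting every coalition may learn the output. Between two parties, that output determines the other party's contribution up to one symbol per iteration, so such bounds do not grow with $d$.

We obtain bounds that grow with the length of what is *revealed*. Our main arguments compare executions in which two groups of users exchange roles. The transcripts must look alike, although the information flows in opposite directions. We complement the bounds with matching constructions and with an example showing that a condition on the discriminator is necessary.

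## II. System Model and Preliminaries

We write $[n]=\{1,\dots,n\}$, and $H$ and $I$ for entropy and mutual information. The subscript $-j$ means all indices except $j$. Throughout, $p>\max\{n,3\}$ is prime and
$$m=n-b-e-t\ge1,\qquad k=1+\lfloor t/m\rfloor .$$
Thus $m$ is the largest partitioning parameter allowed by [1, Theorem 2].

### A. Federated Learning Model

In each of $T$ iterations, user $i$ has an update $\mathbf u_i$ of dimension $d$ and a score $w_i$. Its *contribution* is $\mathbf X_i=(w_i,w_i\mathbf u_i)$. For the public set $\mathcal S$ of participating users, the federator must obtain
$$\boldsymbol\nu=\mathbf\Sigma_2/\Sigma_1,\qquad \mathbf\Sigma=(\Sigma_1,\mathbf\Sigma_2)=\sum_{i\in\mathcal S}\mathbf X_i .$$
Nothing is required when $\Sigma_1=0$. We study two versions.

1. *Field aggregation.* The inputs $w_i\in\mathbb F_p$ and $\mathbf u_i\in\mathbb F_p^d$ are arbitrary.
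2. *Quantized aggregation*, the rule of [1]. Updates are *admissible*: they lie in $\{-q,\dots,q\}^d$ and satisfy $|\|\mathbf u_i\|^2-q^2|<\varepsilon_0q^2$. The score is $h(\langle\mathbf u_0,\mathbf u_i\rangle/q^2)$, scaled by a fixed factor to be an integer. Here $\mathbf u_0$ is the public reference update and $h$ is the discriminator.

### B. Threat Model and Defense Goals

*1) Setup.* The TTP samples $(R_0,\dots,R_n)$ independently of the inputs. The federator receives $R_0$, and user $i$ receives $R_i\in\mathcal R_i$. The *storage* is $\frac1n\sum_{i\in[n]}\log|\mathcal R_i|$, in bits or field symbols. The federator's storage is free. Parties have private coins, private pairwise channels and broadcast. The number of synchronous rounds and all alphabets are finite but unrestricted.

*2) Silent faults.* In each iteration, up to $b+e$ users stop sending, at times fixed independently of the inputs and coins. The set $\mathcal S$ contains every user who does not stop and no user who never speaks. Byzantine users can behave in this way, so lower bounds for silent faults apply to Byzantine-resilient schemes.

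*3) Privacy.* The *view* of a coalition consists of the inputs, setups, coins and received messages of the federator and at most $t$ users, over all iterations. A scheme is *$(\epsilon,\delta)$-secure* if the following hold for every pattern of silent faults:

- All $T$ aggregates are correct with probability at least $1-\delta$.
- Two input sequences that agree on the coalition and have the same aggregates give views at total variation distance at most $\epsilon$.

It is *perfect* if $\epsilon=\delta=0$. For $T=1$, perfect privacy corresponds to [1, Eq. (2)] imposed for all input distributions. For $T>1$, we let the coalition remember earlier iterations.

If $m>t$, general multiparty computation gives a perfect scheme without a TTP [15], [16]. Our lower bounds cover the whole remaining range $m\le t$, that is, $n\le 2t+b+e$.

### C. Preliminaries

*1) Secret sharing* [17], [18]. To form a sharing $[\mathbf v]$, split $\mathbf v$ into blocks of $m$ symbols. Each block supplies the $m$ lowest coefficients of a polynomial whose next $t$ coefficients are uniform. User $i$ receives the evaluations at $i$. Any $t$ shares are uniform and independent of $\mathbf v$, and any $m+t$ shares determine the polynomials. Block length one gives Shamir sharing.

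*2) The partition argument* (cf. [8]). Silence $b+e$ users throughout training, leaving $t+m$ active users. Choose at most $k$ disjoint groups of $m$ active users. Let $z_j$ and $V_j$ be the inputs and setups of group $j$.

Fix the inputs of the federator and of the active users outside the groups. Let $\Pi_0$ consist of their setups and coins. List the messages that leave a group as $M_1,M_2,\dots$, discarding those sent to silent users. Empty messages make the order of speakers fixed. Put $\Pi_s=(\Pi_0,M_1,\dots,M_s)$, and let $\Pi$ be the complete transcript. We use three facts.

**(P1)** The federator's output is a function of $\Pi$.

**(P2)** The federator and the $t$ active users outside group $j$ see $(V_{-j},\Pi)$, since every listed message has a sender or recipient among them.

**(P3)** With $P$ the law of $(V,\Pi_0)$,
$$\Pr[V=v,\Pi_s=\pi\mid z]=P(v,\pi_0)\prod_j f_j(\pi\mid z_j,v_j).$$
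Here $f_j$ is the probability, over the coins of group $j$, that it sends its messages in $\pi$ when fed the other messages. It is a product of conditional distributions, one for each step at which group $j$ speaks.

## III. Main Results

### A. Field Aggregation

**Theorem 1.** *Let $m\le t$, and let $S^\star$ be the least storage, in symbols, of a perfect scheme for field aggregation. Then:*

1. $S^\star\ge(2-1/k)\,Td/m$;
2. $S^\star\le T\left(2\lceil(d+1)/m\rceil+m\right)$;
3. *if $b=e=0$ and $t=n-1$, then*
$$(2-1/n)\,Td\le S^\star\le(2-1/n)\,Td+3T.$$

*Proof.* See Appendix A. ∎

If $\Sigma_1$ may be revealed, the users can share their contributions and open the sum with no setup. The entire cost in Theorem 1 is therefore due to hiding one scalar per iteration.

### B. Quantized Aggregation

The proof of Theorem 1 uses field arithmetic and zero error. The next bound needs neither.

**Theorem 2.** *Let $m\le t$. Suppose that, for some reference update, one admissible update has score zero and $N$ admissible updates have non-zero score. If $\eta=1-2\epsilon-\delta>0$, every $(\epsilon,\delta)$-secure scheme for quantized aggregation has storage at least*
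$$\frac{T\log_2N-8-4\log_2(1/\eta)}{2m}\quad\text{bits.}$$

*Proof.* See Appendix B. ∎

To estimate $N$, take $\mathbf u_0=(q,0,\dots,0)$ and $q\ge2/\varepsilon_0$. Suppose $h(a_0/q)=0\ne h(a/q)$ for integers $|a_0|\le q$ and $|a|\le q/2$. This holds for ReLU and for $x^\tau$, among others. Fix the first coordinate at $a$, and choose the next $d-2$ coordinates as integers of magnitude at most $q/(2\sqrt d)$. Choose the last coordinate to make the norm $q$, and round it down. The result is admissible and is a possible output of the quantizer in [1]. A zero-score update is obtained in the same way from $(a_0,0,\dots,0)$. Hence
$$N\ge\left(2\left\lfloor \frac{q}{2\sqrt d}\right\rfloor+1\right)^{d-2}.\tag{1}$$
For fixed $\eta$, the storage is $\Omega(Td/m)$ bits when $q\ge2\sqrt d$, and $\Omega(Td\log q/m)$ bits when $q\ge d$. In particular, a setup of fixed size supports only a bounded number of iterations.

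### C. Byzantine Resilience

Let $h$ be a fixed polynomial of degree $\tau$ with rational coefficients. Take $p$ large enough that no computation on admissible inputs wraps around and that $\boldsymbol\nu\bmod p$ determines $\boldsymbol\nu$. A prime with $\log p=O(\tau\log(dq)+\log n)$ suffices. As in [1], the federator follows the protocol and keeps its keys from the Byzantine users. The faulty users are fixed before each iteration.

**Theorem 3.** *For $n\ge b+e+t+1$, quantized aggregation has a perfect scheme with storage $T(6d+O(n^2))$ symbols. With $b$ Byzantine users and $e$ dropouts, it also has the following properties, up to statistical error $O(n^2(d\log q+\tau)/p)$ per iteration:*

1. *The output is the aggregate of admissible, correctly scored updates, including those of all benign users who do not drop out.*
2. *A coalition that contains all actively deviating users learns only that aggregate.*

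*Proof.* See Appendix C. ∎

Deviating users are counted in the coalition because they can forward what they receive. For $m=1$ and $q\ge d\ge n^2$, Theorems 2 and 3 show that the optimal storage is $\Theta(Td\log q)$ bits, for each fixed polynomial discriminator covered by (1).

**Table I.** Storage per user and iteration, to leading order in $d$.

| Result | Aggregation | Faults | Storage |
|---|---|---|---|
| LoByITFL [1], unpartitioned | quantized | Byzantine | $\Theta(nd)$ symbols |
| Theorem 3 | quantized | Byzantine | $6d$ symbols |
| Theorem 2 | quantized | silent | $\ge(\log_2N)/(2m)$ bits |
| Theorem 1 | field | silent | $(2-1/k)d/m$ to $2d/m$ symbols |

## IV. Schemes for Silent Faults

Every scheme below uses independent randomness in each iteration, so we describe one iteration. As in [1], the federator obtains a random non-zero multiple of $\mathbf\Sigma$.

### A. General Parameters

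Pad the contributions to a length divisible by $m$. The TTP draws $\lambda\in\mathbb F_p^*$ and a vector $\mathbf r$ uniformly. It distributes $[\mathbf r]$, $[\lambda\mathbf r]$ and $[\lambda\mathbf e_1],\dots,[\lambda\mathbf e_m]$, where the $\mathbf e_l$ are the unit vectors of $\mathbb F_p^m$.

1. Each user shares $\mathbf X_i$ and then reports to the federator, which announces the set $\mathcal S$ of users who reported.
2. The users send their shares of $\mathbf y=\mathbf\Sigma+\mathbf r$. The federator decodes and broadcasts $\mathbf y$.
3. For each block $(y_1,\dots,y_m)$ of $\mathbf y$, the users form $\sum_l y_l[\lambda\mathbf e_l]$. They subtract $[\lambda\mathbf r]$ and send the result. The federator decodes $\lambda\mathbf\Sigma$.

### B. Full Collusion Threshold

Let $b=e=0$ and $t=n-1$. The TTP draws $\lambda,\mu\in\mathbb F_p^*$ and vectors $\mathbf r_1,\dots,\mathbf r_n$ uniformly. It sets $\boldsymbol\rho=\mu\sum_{i<n}\mathbf r_i+\mathbf r_n$ and draws uniform additive sharings $\lambda=\sum_{i<n}\lambda_i$ and $\lambda\boldsymbol\rho=\sum_{i<n}\mathbf s_i$. User $i<n$ receives $(\mathbf r_i,\mathbf s_i,\lambda_i)$, and user $n$ receives $(\mathbf r_n,\mu)$.

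1. Each user $i<n$ broadcasts $\mathbf y_i=\mathbf X_i+\mathbf r_i$.
2. User $n$ broadcasts $\mathbf y=\mu(\mathbf X_n+\sum_{i<n}\mathbf y_i)+\mathbf r_n=\mu\mathbf\Sigma+\boldsymbol\rho$.
3. Each user $i<n$ broadcasts $\lambda_i\mathbf y-\mathbf s_i$. These vectors add up to $\lambda\mu\mathbf\Sigma$.

## V. A Scheme for Byzantine Users

In LoByITFL, the TTP prepares every user's share of every update. Here the users create these shares themselves, and only the secrets are authenticated. The ingredients are known: linear authentication codes [19], complaint resolution [15], proofs on shared data [20], and reconstruction by trying subsets [21].

Let $\mathbb K$ be the extension of $\mathbb F_p$ of degree $n$, and read the padded contributions as vectors over $\mathbb K$. We use Shamir sharing of degree $t$. It is linear over $\mathbb K$ because the evaluation points lie in $\mathbb F_p$.

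### A. Initialization

The federator receives a uniform $\alpha\in\mathbb K$. An *authenticated* vector is a pair $\{\mathbf v\}=(\mathbf v,\alpha\mathbf v+\boldsymbol\beta)$ of a value and a tag, where the federator holds the fresh uniform key $\boldsymbol\beta$. User $i$ receives:

- an authenticated uniform vector $\{\mathbf r_i\}$;
- $n+1$ authenticated uniform elements of $\mathbb K$;
- shares of $\{\mathbf r\}$, $\{\lambda\mathbf r\}$ and $\{\lambda\}$, with $\mathbf r$ and $\lambda\in\mathbb F_p^*$ uniform.

### B. Sharing and Validation

A vector is the contribution of an admissible update exactly when it has a witness satisfying $g=O(d\log q+\tau)$ equations $\phi_l\psi_l=\chi_l$. Here $\phi_l,\psi_l,\chi_l$ are affine forms over $\mathbb F_p$ in the vector and the witness. The witness lists the update, the powers of its inner product with $\mathbf u_0$, and binary digits certifying the ranges of its entries and squared norm. We take $p>4g$.

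User $i$, acting as dealer, sends $\mathbf X_i-\mathbf r_i$ to the federator. The federator subtracts $\alpha(\mathbf X_i-\mathbf r_i)$ from the key of $\mathbf r_i$, so that the dealer holds $\{\mathbf X_i\}$. The dealer shares $\{\mathbf X_i\}$ and the witness. It then takes the following test.

1. The dealer interpolates polynomials $\phi,\psi$ of degree at most $g$ with $\phi(l)=\phi_l$ and $\psi(l)=\psi_l$ for $l\in[g]$, and with uniform values at $0$. It shares $\phi(0)$, $\psi(0)$ and the values of $\phi\psi$ at $0,g+1,\dots,2g$. The latter values and the $\chi_l$ define a polynomial $\chi$ of degree at most $2g$. It also shares an unused authenticated element $\{\sigma\}$ and a uniform $\sigma'\in\mathbb F_p$.
2. The federator announces three random queries:
   - (a) $\sigma'$ plus a uniform $\mathbb F_p$-linear combination of the other coordinates under test;
   - (b) $\langle\boldsymbol\kappa,\{\mathbf X_i\}\rangle+\{\sigma\}$, with $\boldsymbol\kappa$ uniform over $\mathbb K$;
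   - (c) $\phi(\zeta),\psi(\zeta),\chi(\zeta)$, with $\zeta$ uniform in $\mathbb F_p\setminus[g]$.
3. The dealer broadcasts the sharing polynomials of the answers. Each user compares them with its own shares and complains if they differ.

After a complaint, the dealer broadcasts the complainant's shares of $\{\mathbf X_i\}$ and of the witness, and these replace the old shares. From then on, that user's shares are broadcast in step 1 and compared publicly. A dealer that fails a public comparison or does not respond is excluded.

The test is repeated with fresh randomness until there is no new complaint, hence at most $n+1$ times. The dealer joins $\mathcal S$ if, in the last test, answer (b) is correctly authenticated and $\phi(\zeta)\psi(\zeta)=\chi(\zeta)$.

### C. Private Aggregation

The users send their shares of $\{\mathbf\Sigma+\mathbf r\}$. The federator tries sets of $t+1$ shares until one gives a correctly authenticated vector $\mathbf y$, and broadcasts $\mathbf y$. It then obtains $\lambda\mathbf\Sigma$ in the same way from shares of $\mathbf y\{\lambda\}-\{\lambda\mathbf r\}$. This search can take time exponential in $n$. The scheme is designed to minimize storage.

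## VI. The Role of the Discriminator

The zero-score hypothesis in Theorem 2 cannot simply be dropped.

**Theorem 4.** *If all scores are congruent to $1$ modulo a prime $\ell>n$, then quantized aggregation has a perfect scheme with no setup, for every $m\ge1$.*

*Proof.* See Appendix D. ∎

Replacing each integer score $w$ by $\ell w+1$ meets this condition. It amounts to adding to $h$ a constant that tends to zero as $\ell$ grows. Under silent faults, an arbitrarily small change of the discriminator can thus reduce the storage from $\Omega(Td/m)$ to zero. The price is that the changed aggregate can distinguish inputs that the original aggregate did not.

The theorems of [1] allow any polynomial discriminator, so Theorem 2 limits how far they can be improved. The particular cubic in the experiments of [1] has no zero on the grid for $q=1024$. Its value at $-105/1024$ is about $2.8\cdot10^{-6}$, and Theorem 2 applies after subtracting that value. We prove no quantized lower bound for the cubic exactly as printed.

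## VII. Conclusion

When $n\le2t+b+e$, hiding the total weight requires trusted randomness proportional to the model dimension and to the number of iterations. At the largest collusion threshold, the setup of LoByITFL can be reduced by a factor of order $n$ for large $d$ and $q$, and in general no further. Our lower bounds are worst-case over inputs. The exact constant for general $k$ remains open, as does the question of whether storage $O(Td/m)$ suffices against active deviations when $m$ is large.

## Appendix

### A. Proof for Theorem 1

Entropies are to base $p$, and $D=Td$. We apply the partition argument. In each group, one user has a non-zero score that is the same in all iterations. All other users have input zero. The input of group $j$ is then $z_j=(w_j,\mathbf x_j)$, where $\mathbf x_j\in\mathbb F_p^D$ lists its weighted updates and is arbitrary. The output is $\sum_j\mathbf x_j/\sum_jw_j$.

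**Lemma 1.** *With $k$ groups, $\sum_{j}H(V_j\mid V_{-j},\Pi_0)\ge(k-1)D$.*

*Proof.* *Step 1: a likelihood is periodic.* Fix $j$, a value $v_{-j}$ and a partial transcript $\pi$. Give the other groups score $1$, and put
$$L_\pi(z_j)=\sum_{v_j}P(v,\pi_0)f_j(\pi\mid z_j,v_j).$$
By (P3), the probability of $(v_{-j},\pi)$ is $L_\pi(z_j)\prod_{i\ne j}f_i(\pi\mid z_i,v_i)$. Call $\mathbf x_{-j}$ *live* if the product over $i\neq j$ is positive.

Choose $\Delta\notin\{0,-1,-k\}$ and set $\theta=(k+\Delta)/k\notin\{0,1\}$. Let $\mathbf y$ be the sum of a live tuple. For every $\mathbf x$, the inputs $(1,\mathbf x)$ and $(1+\Delta,\theta\mathbf x+(\theta-1)\mathbf y)$ of group $j$ give the same output $(\mathbf x+\mathbf y)/k$. Privacy and (P2) imply
$$L_\pi(1,\mathbf x)=L_\pi\big(1+\Delta,\ \theta\mathbf x+(\theta-1)\mathbf y\big)\quad\text{for all }\mathbf x.$$
The same identity holds for the sum $\mathbf y'$ of any other live tuple. Comparing the two shows that $L_\pi(1,\cdot)$ has period $\frac{\theta-1}{\theta}(\mathbf y-\mathbf y')$. Since $p$ is prime, $\mathbf y-\mathbf y'$ is an integer multiple of this period. Therefore
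$$L_\pi(1,-\mathbf y)=L_\pi(1,-\mathbf y').\tag{2}$$

*Step 2: each message is masked.* Give all groups score $1$, and let $Z=(\mathbf x_1,\dots,\mathbf x_k)$ be uniform subject to $\sum_j\mathbf x_j=0$. Suppose group $j$ speaks at step $s$. Whenever the conditioning event has positive probability,
$$\Pr[M_s=\omega\mid Z,\ V_{-j}=v_{-j},\ \Pi_{s-1}=\pi]=\frac{L_{(\pi,\omega)}(1,\mathbf x_j)}{L_\pi(1,\mathbf x_j)}.$$
The tuple $\mathbf x_{-j}$ is live for both $\pi$ and $(\pi,\omega)$, and its sum is $-\mathbf x_j$. By (2), the ratio does not depend on $Z$. Thus $I(Z;M_s\mid V_{-j},\Pi_{s-1})=0$, and
$$I(Z;M_s\mid V,\Pi_{s-1})\le I(Z,V_j;M_s\mid V_{-j},\Pi_{s-1})=I(V_j;M_s\mid Z,V_{-j},\Pi_{s-1}).$$
By the chain rule, the right-hand sides for the steps of group $j$ sum to at most $H(V_j\mid V_{-j},\Pi_0)$. Since $Z$ is independent of $(V,\Pi_0)$,
$$I(Z;V,\Pi)\le\sum_jH(V_j\mid V_{-j},\Pi_0).$$

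*Step 3: the setups and transcript determine $Z$.* Suppose two values $\mathbf x,\mathbf x'$ of $Z$ give positive probability to the same $(v,\pi)$, with $\pi$ complete. By (P3), so does the input obtained from $\mathbf x$ by replacing $\mathbf x_j$ with $\mathbf x_j'$. The output read from $\pi$ is zero and the scheme never errs, so $\mathbf x'_j=\mathbf x_j$. This holds for every $j$. Hence $I(Z;V,\Pi)=H(Z)=(k-1)D$. ∎

**Lemma 2.** *With two groups, $I(V_1;V_2\mid\Pi_0)\ge D$.*

*Proof.* Let $\Lambda(a)=\mathbf c+a\boldsymbol\nu$, with $\mathbf c,\boldsymbol\nu\in\mathbb F_p^D$ independent and uniform. For distinct $a,a'\in\{1,2,3\}$, experiment $(a,a')$ uses the inputs
$$Z_1=(-a,-\Lambda(a)),\qquad Z_2=(a',\Lambda(a')).$$
These inputs are independent, and the output is $\boldsymbol\nu$. Each arrow in
$$(1,2)\to(3,2)\to(3,1)\to(2,1)$$
changes the input of one group and preserves the output. By privacy and (P2), the pair $(\Lambda,\Pi)$ has the same law in experiments $(1,2)$ and $(2,1)$.

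Append a last message in which group 1 announces $\mathbf c$. By (P1), it can compute $\mathbf c$ from its input and the transcript. The two laws remain equal, and the transcript now determines $\Lambda$.

We track $J_s=I(Z_1,V_1;Z_2,V_2\mid\Pi_s)$, as in converses for key agreement [22]. Initially $J_0=I(V_1;V_2\mid\Pi_0)$. If group 1 speaks at step $s$, then (P3) gives
$$J_{s-1}=I(Z_1,V_1,M_s;Z_2,V_2\mid\Pi_{s-1})\ge I(M_s;Z_2\mid\Pi_{s-1})+J_s.$$
The symmetric inequality holds when group 2 speaks. So in one of the two experiments step $s$ lowers $J$ by at least $I(M_s;\Lambda(1)\mid\Pi_{s-1})$, and in the other by at least $I(M_s;\Lambda(2)\mid\Pi_{s-1})$. Both quantities depend only on the common law of $(\Lambda,\Pi)$. Summing over the steps and the two experiments gives
$$2J_0\ge I(\Pi;\Lambda(1)\mid\Pi_0)+I(\Pi;\Lambda(2)\mid\Pi_0)=2D.\qquad∎$$

*1) Lower bound.* Form the $k$ groups from the $km$ users with the least storage. Let $\bar V_j$ be the setups of the federator and of all active users outside group $j$. Coins are independent of setups, so Lemma 1 gives $\sum_jH(V_j\mid\bar V_j)\ge(k-1)D$. Apply Lemma 2 to group $j$ and one other group, with the remaining groups placed in $\Pi_0$. This gives $I(V_j;\bar V_j)\ge D$. Hence $\sum_jH(V_j)\ge(2k-1)D$, and dividing by $km$ proves part 1.

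*2) General upper bound.* The scheme of Section IV-A has the stated storage. It is correct because at least $m+t$ users respond.

Fix the inputs and $\lambda$. The coalition's shares of the other users' contributions and of the $\lambda\mathbf e_l$ are uniform. The polynomials opened in step 2 are uniform and independent of these shares, because they contain $[\mathbf r]$. Those opened in step 3 form an independent uniform sharing of $\lambda\mathbf\Sigma$, because $[\lambda\mathbf r]$ has fresh top coefficients. The coalition's shares of $[\mathbf r]$ and $[\lambda\mathbf r]$ can be computed from these data and its own inputs and coins. The view can therefore be sampled from $\lambda\mathbf\Sigma=(\lambda\Sigma_1)(1,\boldsymbol\nu)$. As $\lambda\Sigma_1$ is uniform in $\mathbb F_p^*$, part 2 follows.

*3) Full threshold.* The scheme of Section IV-B stores $(2n-1)(d+1)+n$ symbols in total. Given the inputs and the scalars, $(\mathbf y_1,\dots,\mathbf y_{n-1},\mathbf y)$ is uniform. The last messages are independent of it and uniform subject to their sum $\lambda\mu\mathbf\Sigma$. Each user's setup is determined by its input, its scalar and the transcript.

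It remains to check that $\lambda\mu$ is uniform in $\mathbb F_p^*$ given the coalition's scalars. If user $n$ is outside the coalition, $\mu$ is independent of these scalars and of $\lambda$. Otherwise some $\lambda_i$ is missing, and $\lambda$ is independent of them. Together with part 1 for $k=n$, this proves part 3. ∎

### B. Proof for Theorem 2

Form two groups from the $2m$ users with the least storage, and use the given reference update in every iteration. Let $\mathbf x$ be one of the $N^T$ sequences of updates with non-zero score. A group has input $\mathbf x$ if one designated member holds $\mathbf x$ and the others hold the zero-score update. It has input $\bot$ if all members hold the zero-score update. The active users outside the groups also hold that update.

The inputs $(\bot,\mathbf x)$, $(\mathbf x,\mathbf x)$ and $(\mathbf x,\bot)$ all have output $\mathbf x$. Let $P_1$ and $P_2$ be the laws of $\Pi$ on $(\bot,\mathbf x)$ and $(\mathbf x,\bot)$. By (P2) and two applications of privacy, their distance is at most $2\epsilon$.

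Write $P_i(\pi)=P(\pi_0)F_i(\pi)G_i(\pi)$. Here $F_i$ is the product of the conditional probabilities, under $P_i$, of the messages of group 1 given the preceding transcript, and $G_i$ is the same for group 2. After a prefix of probability zero, choose the conditional distribution arbitrarily. If $F$ and $G$ are any products of conditional distributions for the steps of groups 1 and 2, then $FG$ sums to one over the transcripts with a given $\pi_0$.

Let $\mathcal V_j$ be the alphabet of $V_j$, and define
$$A(\pi)=\sum_{v_1\in\mathcal V_1}f_1(\pi\mid\bot,v_1),\qquad B(\pi)=\sum_{v_2\in\mathcal V_2}f_2(\pi\mid\bot,v_2).$$
The measure $Q(\pi)=P(\pi_0)A(\pi)B(\pi)$ does not depend on $\mathbf x$, and its total mass is $|\mathcal V_1||\mathcal V_2|$.

From (P3) and $f_1(\pi\mid\bot,v_1)\le A(\pi)$, we get
$$\mathbb E_{P_1}[F_1/A]\le\sum_{v,\pi}P(v,\pi_0)F_1(\pi)f_2(\pi\mid\mathbf x,v_2)=1.$$
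By symmetry, $\mathbb E_{P_2}[G_2/B]\le1$. Moreover,
$$\mathbb E_{P_2}[G_1/G_2]\le\sum_\pi P(\pi_0)F_2(\pi)G_1(\pi)=1.$$

Put $K=4/\eta$ and apply Markov's inequality to these three ratios. The inequality $F_1\le KA$ fails with $P_1$-probability at most $1/K$. The inequality $G_1\le K^2B$ fails with $P_2$-probability at most $2/K$, and hence with $P_1$-probability at most $2/K+2\epsilon$. So, with $P_1$-probability at least $\eta-3/K=\eta/4$, the output is $\mathbf x$ and $P_1(\pi)\le K^3Q(\pi)$. It follows that
$$Q\{\pi:\text{the output of }\pi\text{ is }\mathbf x\}\ge\frac{\eta}{4K^3}=\frac{\eta^4}{256}.$$
By (P1), these $N^T$ sets are disjoint. Therefore $|\mathcal V_1||\mathcal V_2|\ge N^T\eta^4/256$. Taking logarithms and dividing by $2m$ proves the theorem. ∎

### C. Proof for Theorem 3

*1) Storage.* A user of the scheme in Section V stores six vectors of at most $d+n$ symbols and $2n+4$ elements of $\mathbb K$.

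*2) Resilience.* The TTP's data and the public computations define a *genuine* value and tag for every authentication check. For dealer $i$, the genuine value is $\mathbf r_i$ plus its first message. Consider an ideal execution in which the federator accepts only genuine pairs.

We may sample all tags uniformly and define the keys afterwards, so the messages of the ideal execution are independent of $\alpha$. A pair that is not genuine passes the real check for at most one value of $\alpha$. There are at most $n+2^{n+1}$ checks. The real and ideal executions therefore differ with probability at most $(n+2^{n+1})/p^n$.

In the ideal execution, let $\mathcal H$ be the benign users who do not drop out, so $|\mathcal H|\ge t+1$. Their shares are fixed before the queries of each test. If these shares do not lie on polynomials of degree at most $t$, query (a) passes all their comparisons with probability at most $1/p$. Otherwise the shares define secrets, and any answers that pass the comparisons are the true answers. Two cases of cheating remain:

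- If the shared pair $\{\mathbf X_i\}$ is not genuine, answer (b) is genuine with probability at most $p^{-n}$.
- If one of the $g$ equations fails, then $\phi\psi\ne\chi$, and (c) passes with probability at most $2g/(p-g)$.

Take a union bound over at most $n(n+1)$ tests. Except with probability $O(n^2g/p)$, every accepted dealer has given $\mathcal H$ a sharing of a genuine, valid contribution. The shares of $\mathcal H$ then make both openings succeed, and the federator obtains $\lambda\mathbf\Sigma$. A benign dealer who does not drop out is always accepted.

*3) Privacy.* Extend the coalition's evaluation points to a set of $t$ points. The shares dealt at these points by the TTP and by users outside the coalition are uniform and independent of the secrets. Together with its secret, they determine each polynomial opened from those sharings. An outside dealer publishes only shares of complaining coalition members. The coalition knows the shares sent by its own dealers, and hence the complaints against them. Genuine tags can be computed from the opened values and the federator's keys. It thus suffices to simulate the opened values.

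For an outside dealer, $\mathbf X_i-\mathbf r_i$ is uniform. The values in (a) and (b) are masked by $\sigma'$ and $\sigma$. In (c), $\phi(\zeta)$ and $\psi(\zeta)$ are independent and uniform because $\zeta\notin[g]$, and $\chi(\zeta)$ is their product. The opened sum is masked by $\mathbf r$. The last value, $\lambda\mathbf\Sigma$, can be sampled from $\boldsymbol\nu$.

This simulation errs only through the failure events bounded above. Under silent faults these events do not occur, so the scheme is then perfect. ∎

### D. Proof for Theorem 4

We compute $\boldsymbol\nu$ one base-$\ell$ digit at a time, following Dixon's lifting method for linear equations [23]. Let $C$ bound the magnitudes of the entries of $\mathbf\Sigma$, and choose $K$ with $\ell^K>2C^2$. Shamir sharing of degree $t$ works over $\mathbb Z/\ell^K\mathbb Z$, since the points $1,\dots,n$ and their non-zero differences are units.

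Each user shares its contribution and $K$ zero vectors, and then reports to the federator, which announces $\mathcal S$. Put $s=|\mathcal S|$. Since $\Sigma_1\equiv s\not\equiv0\pmod\ell$, the vector $\boldsymbol\nu$ has a residue modulo every power of $\ell$.

At stage $j\in[K]$, the residue $\boldsymbol\nu_{j-1}=\boldsymbol\nu\bmod\ell^{j-1}$ is public, with $\boldsymbol\nu_0=0$. Each user computes its share of $\mathbf\Sigma_2-\Sigma_1\boldsymbol\nu_{j-1}$, adds its shares of the $j$-th zero vectors from $\mathcal S$, and sends the result modulo $\ell^j$. The federator decodes
$$\Sigma_1(\boldsymbol\nu-\boldsymbol\nu_{j-1})\equiv s(\boldsymbol\nu-\boldsymbol\nu_{j-1})\pmod{\ell^j}.\tag{3}$$
The congruence holds because $\ell$ divides $\Sigma_1-s$ and $\ell^{j-1}$ divides $\boldsymbol\nu-\boldsymbol\nu_{j-1}$. Dividing by $s$ gives $\boldsymbol\nu_j$, which the federator broadcasts.

Two fractions with numerators and denominators of magnitude at most $C$ that agree modulo $\ell^K$ are equal. Thus $\boldsymbol\nu_K$ determines $\boldsymbol\nu$.

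The shares received from outside the coalition are uniform. If $\mathcal S$ lies inside the coalition, the coalition can compute all later messages itself. Otherwise, an outside user's zero sharings make each opened polynomial uniform, subject to the coalition's shares and to its secret. By (3), that secret is a function of $\boldsymbol\nu$ and $s$. The scheme is therefore perfectly private. ∎
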